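\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\hR}{\widehat R}
\newcommand{\eps}{\varepsilon}

\title{Sharp nonasymptotic mean closeness tests in high dimension with heavy tails or unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent samples of sizes $n,m$ in a separable Hilbert space have means $\mu,\nu$ and covariances $\Sigma,S$. We test $\|\mu-\nu\|\le\eta$ against $\|\mu-\nu\|>\eta+\delta$ with error probability $e^{-u}$. For $M=\Sigma/n+S/m$ and $n\wedge m\gtrsim u$, we prove that the minimax separation distance over \emph{all} distributions with these covariances is of order
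\[
\sqrt{u\op M}+\min\Big((u\tr M^2)^{1/4},\ \eta^{-1}\sqrt{u\tr M^2}\Big),
\]
the same as for Gaussian distributions. A test that does not know $\Sigma,S$ attains this rate for symmetric or log-concave data, with no condition relating the sample size to the effective dimension. For data bounded by $L$, the cost of not knowing the covariances is an additive term of exact order $Lu/(n\wedge m)$. This improves the rate, the distributional assumptions and the sample size condition of Blanchard and Fermanian (2021). The main tool is an efficiently computable estimator of $\|\mu-\nu\|^2$ which, under two moments only, has the deviations of a Gaussian quadratic form.
\end{abstract}

\section{Introduction}

Let $(X_i)_{i\le n}$ and $(Y_i)_{i\le m}$ be independent i.i.d.\ samples of square-integrable vectors in a real separable Hilbert space $\cH$, with means $\mu,\nu$ and covariance operators $\Sigma,S$. Put $\Delta=\mu-\nu$. For a tolerance $\eta\ge0$, we study the problem
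\begin{equation}\label{eq:problem}
(H_0(\eta)):\ \|\Delta\|\le\eta\qquad\text{against}\qquad(H_1(\eta,\delta)):\ \|\Delta\|>\eta+\delta .
\end{equation}
The one-sample problem is the case $Y_i\equiv0$, $m=\infty$. Given a model and covariances $\Sigma,S$, the optimal separation distance $\delta^*$ is the infimum of the $\delta$ for which some test has worst-case Type I and Type II errors summing to at most $\alpha$. The worst case is taken over the distributions of the model having these covariances.

Throughout, $\alpha\in(0,1/4]$ and
\[
u=\log(1/\alpha),\quad N=n\wedge m,\quad M=\frac\Sigma n+\frac Sm,\quad \theta=\|\Delta\|^2,\quad \psi(x)=\min\Big(\sqrt x,\frac x\eta\Big),
\]
with $\psi(x)=\sqrt x$ if $\eta=0$. The symbols $\lesssim,\gtrsim,\asymp$ hide numerical factors only.

\subsection{Relation to Gaussian signal detection}

For white noise of known variance, nonasymptotic rates are due to Baraud (2002) when $\eta=0$ and to Blanchard, Carpentier and Gutzeit (2018) for general $\eta$. See Laurent, Loubes and Marteau (2012) for known unequal variances, and Kania et al.\ (2025) for other norms. Kim (2026) gives the sharp dependence on the error probabilities for white noise and $\eta=0$.

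The work closest to ours is Blanchard and Fermanian (2021). For Gaussian samples with arbitrary covariances, their main result reads
\begin{equation}\label{eq:BF}
\sqrt{\op M}+\psi\big(\sqrt{\tr M^2}\big)\ \lesssim\ \delta^*\ \lesssim\ \sqrt{u\op M}+\psi\big(u\sqrt{\tr M^2}\big),
\end{equation}
where the lower bound requires $\tr M^2\ge3\op M^2$. They handle an unknown covariance by estimating $\op\Sigma$ and $\tr\Sigma^2$, which in the one-sample case leads to the condition
\begin{equation}\label{eq:BFn}
n\gtrsim\max(d_e,u^4),\qquad d_e=\tr\Sigma/\op\Sigma .
\end{equation}
They also give an upper bound for data bounded in norm by $L$, with extra terms involving $L$. That setting covers kernel two-sample testing (Gretton et al., 2012). Lower bounds for bounded data, and testing under weak moment assumptions, are among the questions they leave open. For the latter they suggest median-of-means under moments of order 4 or 8.

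\subsection{Relation to robust statistics}

A mean vector can be \emph{estimated} at the Gaussian rate under two moments (Lugosi and Mendelson, 2019). That rate involves $\tr M$, so it is too slow for testing. The median-of-means U-statistics of Joly and Lugosi (2016) give, at $\Delta=0$, a deviation of order $u\sqrt{\tr M^2}$, as in \eqref{eq:BF}. The Gaussian order is $\sqrt{u\tr M^2}+u\op M$.

Canonne et al.\ (2023) treat mean testing for contaminated $\mathcal N(\mu,I)$ data. Li et al.\ (2023) and Tang et al.\ (2026) obtain nonasymptotic guarantees for change point and mean testing with heavy tails, for noise with independent coordinates. We are not aware of an earlier test attaining the Gaussian rate, including its dependence on $\alpha$, under a covariance assumption alone.

When the variance is unknown, two moments do not suffice for any nontrivial test, even on the real line (Bahadur and Savage, 1956). In dimension one, Devroye et al.\ (2016) get around this with an approximate symmetry condition, and Hammouda, Minsker and Ndaoud (2026) characterize the cost of adaptation over a scale of larger classes. Our results for unknown covariance therefore need some assumption beyond two moments. It is used only for the Type I error.

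\subsection{Overview of contributions}

Define
\begin{equation}\label{eq:rho}
\rho=\rho(M):=\sqrt{u\op M}+\psi\big(\sqrt{u\tr M^2}\big).
\end{equation}
Under the sole sample size condition $N\gtrsim u$, we prove the following.
\begin{enumerate}
\item Over all square-integrable distributions, $\delta^*\asymp\rho$. The lower bound already holds for Gaussian data and for bounded data (Theorem~\ref{thm:main}).
\item A test using neither $\Sigma$ nor $S$ attains $\rho$ on a class containing all symmetric and all log-concave distributions (Theorem~\ref{thm:balanced}). Thus \eqref{eq:BFn} is replaced by $n\gtrsim u$, which is necessary.
\item For bounded data with unknown covariances, the optimal rate is $\rho+Lu/N$ (Theorem~\ref{thm:bounded}).
\end{enumerate}
As an example, take one Gaussian sample whose unknown covariance happens to be $I_d$, with $\eta=0$ and $\delta=1$. Then \eqref{eq:BF}--\eqref{eq:BFn} ask for $n\gtrsim d+u^4$, whereas $n\gtrsim\sqrt{du}+u$ is enough here.

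Several ingredients are borrowed. Inner products between two halves of a sample were used for testing by Kim and Ramdas (2024) and by Diakonikolas, Kane and Pensia (2023). Spectral filtering goes back to Diakonikolas et al.\ (2016). Spectral methods were applied to block means by Depersin and Lecu\'e (2022) and by Diakonikolas, Kane and Pensia (2020), and to Gram matrices by Canonne et al.\ (2023). Our contribution rests on two facts. Under two moments, the cross Gram matrix of block means has a large submatrix whose fluctuations have the Gaussian order in operator norm. Moreover, the operator norm left after filtering is itself a confidence radius.

\subsection{Organization of the paper}

Section~\ref{s:general} reduces testing to two deviation bounds. Section~\ref{s:stat} introduces the statistic and gives the minimax rate. Section~\ref{s:calib} deals with unknown covariances. The proofs are in Section~\ref{s:proofs}.

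\section{Main results}

\subsection{From deviation bounds to separation rates}\label{s:general}

All our tests have the form
\begin{equation}\label{eq:test}
T=\one\{U>\eta^2+Q\},
\end{equation}
where $U$ estimates $\theta$ and the threshold $Q$ may depend on the data. We use the following variant of the generic reduction of Blanchard and Fermanian (2021).

\begin{lemma}\label{lem:general}
Let $a,q\ge0$ and $c\ge1$. Under $(H_0(\eta))$, the inequality $U\le\theta+Q$ implies $T=0$. Under $(H_1(\eta,\delta))$ with $\delta\ge4c(a+\psi(q))$, the inequality
\begin{equation}\label{eq:power}
\theta-U+Q\le c\,(a\|\Delta\|+a^2+q)
\end{equation}
implies $T=1$.
\end{lemma}

\subsection{The test statistic and its concentration}\label{s:stat}

Set $b=\lceil u\rceil$ and $k=3000\,b$. From now on we assume
\begin{equation}\label{eq:N}
N\ge2k=6000\lceil u\rceil .
\end{equation}
Form $2k$ disjoint blocks of size $n'=\lfloor n/(2k)\rfloor$ in the first sample, and $2k$ disjoint blocks of size $m'=\lfloor m/(2k)\rfloor$ in the second. Subtract the mean of each $Y$-block from the mean of the corresponding $X$-block. This gives i.i.d.\ vectors $Z_1,\dots,Z_k,Z_1',\dots,Z_k'$ with expectation $\Delta$. Let
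\[
G=(\ip{Z_i,Z'_j})_{i,j\le k},
\]
and for $I\subset[k]=\{1,\dots,k\}$ let $G[I]$ be the submatrix indexed by $I\times I$.

\begin{definition}[Filtered statistic]\label{def:filter}
Start with $I_0=[k]$ and give each index weight $0$. For $l=0,\dots,18b$:
\begin{enumerate}
\item Let $\theta_l$ be the average entry of $G[I_l]$. Put $A_l=G[I_l]-\theta_l\one\one^\top$ and $\lambda_l=\op{A_l}$. Choose unit vectors $x,y$ with $A_ly=\lambda_lx$ and $A_l^\top x=\lambda_ly$.
\item Add $z(x_i^2+y_i^2)$ to the weight of each $i\in I_l$, where $z\ge0$ is the smallest number for which one of these weights equals $1$. Remove one index of weight $1$ from $I_l$ to obtain $I_{l+1}$.
\end{enumerate}
For an $l$ minimizing $\lambda_l$, set $\widehat I=I_l$, $U=\theta_l$ and $\hR=\lambda_l/k$.
\end{definition}

Ties are broken by any measurable rule. The procedure computes $O(u)$ singular value decompositions of matrices of size $O(u)$, and $\alpha$ is its only parameter. It uses the data only through inner products, so it applies to kernel mean embeddings.

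\begin{proposition}\label{prop:conc}
There is a numerical constant $c_0$ such that, for any square-integrable distributions, with probability at least $1-\alpha/8$,
\begin{equation}\label{eq:conc}
|U-\theta|+\hR\le c_0\Big(\sqrt{u\ip{\Delta,M\Delta}}+\sqrt{u\tr M^2}+u\op M\Big).
\end{equation}
\end{proposition}

We consider three models. The \emph{square-integrable setting} imposes no further restriction. In the \emph{Gaussian setting} both samples are Gaussian. In the \emph{bounded setting}, $\|X_1\|,\|Y_1\|\le L$ almost surely. Lower bounds in the bounded setting need room for alternatives inside the ball, which we ensure by
\begin{equation}\label{eq:room}
L\ge2\eta+4\sqrt{\max(\tr\Sigma,\tr S)} .
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:N}. For all $\Sigma,S$ and $\eta\ge0$,
\[
\delta^*\asymp\sqrt{u\op M}+\min\Big((u\tr M^2)^{1/4},\ \frac{\sqrt{u\tr M^2}}{\eta}\Big)=\rho
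\]
in the square-integrable setting, in the Gaussian setting and, under \eqref{eq:room}, in the bounded setting.
\end{theorem}

Both sides of \eqref{eq:BF} are thus improved, and they now match in every parameter. For Gaussian data with known covariances, the upper bound also follows from standard chi-square inequalities, without \eqref{eq:N}. The substance of the theorem is that two moments suffice. In particular, $L$ does not appear in the rate for bounded data.

\subsection{Calibration with unknown covariances}\label{s:calib}

The next condition is a directional version of the approximate symmetry of Devroye et al.\ (2016).

\begin{definition}[Balanced setting]
The distributions are square-integrable and $\PP(\ip{Z_1-\Delta,v}\ge0)\ge1/4$ for every $v\in\cH$.
\end{definition}

This holds in each of the following cases.
\begin{itemize}
\item $X_1-\mu$ and $Y_1-\nu$ are symmetric, for instance Gaussian.
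\item The one-dimensional marginals of $X_1$ and $Y_1$ are log-concave. Log-concavity is preserved by convolution, and a real log-concave variable is at least its mean with probability at least $1/e$ (Gr\"unbaum's inequality).
\item $\E|\ip{X_1-\mu,v}|^3\le\kappa\ip{v,\Sigma v}^{3/2}$ for all $v$, likewise for $Y_1$, and $N\ge64\kappa^2k$. The Berry--Esseen bound recalled in Section~\ref{s:pcalib} is then at most $\kappa/\sqrt{n'\wedge m'}\le1/4$.
\end{itemize}

\begin{proposition}\label{prop:calib}
(i) In the balanced setting, $|U-\theta|\le11\hR$ with probability at least $1-\alpha/4$.

(ii) In the bounded setting, put $\gamma=Lu/N$. There is a numerical constant $c_1$ such that $|U-\theta|\le c_1(\hR+\gamma\|\Delta\|+\gamma^2)$ with probability at least $1-\alpha/4$.
\end{proposition}

In the balanced setting, $U\pm11\hR$ is therefore a fully empirical confidence interval for $\|\mu-\nu\|^2$, and \eqref{eq:conc} bounds its length. The operator norm of the covariance is never estimated on its own, which is why $d_e$ plays no role.

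\begin{theorem}[Balanced setting]\label{thm:balanced}
Assume \eqref{eq:N} and let $T=\one\{U>\eta^2+11\hR\}$. Its Type I error is at most $\alpha/2$ for all balanced distributions satisfying $(H_0(\eta))$, whatever their covariances. Its Type II error is at most $\alpha/2$ for all square-integrable distributions with $\|\Delta\|>\eta+c\rho(M)$, where $c$ is a numerical constant.
\end{theorem}

By Theorem~\ref{thm:main}, a test that knows the covariances, and knows that the data are Gaussian, can improve on this by at most a numerical factor.

\begin{theorem}[Bounded setting]\label{thm:bounded}
Assume \eqref{eq:N}.

(i) The test \eqref{eq:test} with $Q=c_1(\hR+\gamma\eta+\gamma^2)$ has Type I error at most $\alpha/2$ for all null distributions bounded by $L$. Its Type II error is at most $\alpha/2$ whenever $\|\Delta\|>\eta+c(\rho(M)+Lu/N)$, where $c$ is a numerical constant.

(ii) Let $\Sigma,S$ satisfy \eqref{eq:room}. Suppose a test has Type I error at most $\alpha$ for all null distributions bounded by $L$. Suppose also that its Type II error is at most $\alpha$ for all distributions bounded by $L$ that have covariances $\Sigma,S$ and satisfy $(H_1(\eta,\delta))$. Then $\delta\gtrsim\rho(M)+Lu/N$.
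\end{theorem}

\subsection{Concluding remarks}

\paragraph{The sample size condition.}
Up to its constant, \eqref{eq:N} cannot be dropped. Take one real sample of variance $1$, so that $\rho\le2\sqrt{u/n}$.

For Theorem~\ref{thm:main} we use a two-point construction as in Devroye et al.\ (2016). Let $p=(2\alpha)^{1/n}$ and $t=\sqrt{1/p-1}$. The two laws with mass $p$ at $\eta+t$ and mass $1-p$ at $\eta+t\mp t/(1-p)$ have variance $1$ and means $\eta$ and $\eta+2t$. Both produce the same constant sample with probability $2\alpha$. Hence $\delta^*\ge2t$ in the square-integrable setting, and $t$ grows exponentially in $u/n$.

For Theorem~\ref{thm:balanced}, Gaussian data already force the condition. The Kullback--Leibler divergence of $\mathcal N(\eta+t,1)$ with respect to $\mathcal N(\eta,1+t^2)$ is $\frac12\log(1+t^2)$. By the Bretagnolle--Huber inequality, the two errors sum to at least $\frac12(1+t^2)^{-n/2}$. So $t$ must again be exponentially large in $u/n$.

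\paragraph{Outliers.}
Propositions~\ref{prop:conc} and~\ref{prop:calib}, and hence all our upper bounds, remain true if an adversary who sees the data replaces up to $b$ observations. The proofs are written in this generality. We do not claim an optimal dependence on the number of outliers.

\paragraph{Perspectives.}
Our numerical constants are large, especially $c_0$ and $c_1$, and we have not tried to reduce them. A practical version would need a finer calibration. It would also be interesting to extend Theorem~\ref{thm:balanced} to multivariate analogues of the classes of Hammouda, Minsker and Ndaoud (2026).

\section{Proofs}\label{s:proofs}

The vectors $Z_i=\Delta+\xi_i$ and $Z_j'=\Delta+\xi_j'$ always refer to uncorrupted data. About the matrix $G$ given to the filter, we assume only that $G_{ij}=\ip{Z_i,Z_j'}$ for $i,j\notin O$, where $O$ is an arbitrary data-dependent set with $|O|\le b$.

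The covariance of $Z_1$ is $C=\Sigma/n'+S/m'$, and $C\preceq4kM$. Put
\[
\sigma(v)=\|C^{1/2}v\|,\qquad\tau=\max\Big(\sigma(\Delta),\ \op C,\ \sqrt{\tr C^2/k}\Big).
\]
Since $k\le6000u$,
\begin{equation}\label{eq:tau}
\tau\lesssim\sqrt{u\ip{\Delta,M\Delta}}+\sqrt{u\tr M^2}+u\op M .
\end{equation}
Note also that $b\ge2$ and $e^{-3b}\le\alpha^3\le\alpha/16$.

\subsection{Proof of Lemma~\ref{lem:general}}

The first claim is immediate. For the second, let $D=\|\Delta\|$. If \eqref{eq:power} holds and $T=0$, then
\[
(D-\eta)D\le D^2-\eta^2\le c(aD+a^2+q).
\]
As $D-\eta>4ca$, we have $a\le D$ and $c(aD+a^2)\le(D-\eta)D/2$. Hence $(D-\eta)D\le2cq$. Since $D\ge\max(D-\eta,\eta)$, this gives $D-\eta\le2c\psi(q)\le\delta$, a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop:conc}}

We first show that a good submatrix exists, and then that the filter does nearly as well. The following lemma is proved in Section~\ref{s:add}. Statements of this kind underlie the mean estimators of Depersin and Lecu\'e (2022) and of Diakonikolas, Kane and Pensia (2020).

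\begin{lemma}\label{lem:trim}
Let $V_1,\dots,V_k$ be i.i.d.\ square-integrable vectors in a separable Hilbert space. Let $\Gamma=\E[V_1\otimes V_1]$ and $c_2=5\cdot10^5$. There is a set $I\subset[k]$, a measurable function of the $V_i$, such that $\PP(|I^c|>b)\le e^{-3b}$ and, almost surely,
\[
\Big\|\sum_{i\in I}V_i\otimes V_i\Big\|_{\mathrm{op}}\le c_2(\tr\Gamma+k\op\Gamma),\qquad\|V_i\|^2\le c_2\tr\Gamma\quad(i\in I).
\]
\end{lemma}

\begin{lemma}\label{lem:sub}
With probability at least $1-2e^{-3b}$, there is $K_0\subset[k]$ with $|K_0^c|\le3b$ and $\op{G[K_0]-\theta\one\one^\top}\le4c_2k\tau$.
\end{lemma}

\begin{proof}
We use the decomposition
\begin{equation}\label{eq:dec}
\ip{Z_i,Z_j'}-\theta=\ip{\Delta,\xi_j'}+\ip{\xi_i,Z_j'} .
\end{equation}

\emph{Columns.} Consider $V_j=(\ip{\Delta,\xi_j'},C^{1/2}Z_j')\in\mathbb R\oplus\cH$. Its second moment operator $\Gamma$ has diagonal blocks $\sigma(\Delta)^2$ and $C^{1/2}\Delta\otimes C^{1/2}\Delta+C^2$. The norm of a positive operator is at most the sum of the norms of its diagonal blocks. Thus $\op\Gamma\le3\tau^2$ and $\tr\Gamma\le3k\tau^2$.

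Let $J$ be the set given by Lemma~\ref{lem:trim}, and let $\Gamma'=(\ip{Z_j',CZ_l'})_{j,l\in J}$. This is the Gram matrix of the vectors $C^{1/2}Z_j'$, so it has the same norm as $\sum_{j\in J}C^{1/2}Z_j'\otimes C^{1/2}Z_j'$. Looking at the diagonal blocks of $\sum_{j\in J}V_j\otimes V_j$, we get
\[
\sum_{j\in J}\ip{\Delta,\xi_j'}^2\le6c_2k\tau^2,\qquad\op{\Gamma'}\le6c_2k\tau^2,\qquad\tr\Gamma'\le3c_2k^2\tau^2 .
\]

\emph{Rows.} Conditionally on $(Z_j')_{j\le k}$, the vectors $(\ip{\xi_i,Z_j'})_{j\in J}$, $i\le k$, are i.i.d.\ with second moment matrix $\Gamma'$. A second application of Lemma~\ref{lem:trim} gives a set $I$ such that
\[
\op{(\ip{\xi_i,Z_j'})_{i\in I,j\in J}}^2\le c_2(\tr\Gamma'+k\op{\Gamma'})\le9c_2^2k^2\tau^2 .
\]
The matrix $(\ip{\Delta,\xi_j'})_{i\in I,j\in J}$ has identical rows, so its norm is at most $\sqrt{6c_2}\,k\tau$. Hence the matrix \eqref{eq:dec} restricted to $I\times J$ has norm at most $4c_2k\tau$. Take $K_0=(I\cap J)\setminus O$.
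\end{proof}

\begin{lemma}\label{lem:filter}
If $|K_0^c|\le3b$ and $\op{G[K_0]-\theta\one\one^\top}\le t$, then $\hR\le8t/k$ and $|U-\theta|\le4t/k$.
\end{lemma}

\begin{proof}
Fix a step $l$. Write $A=A_l$, $\lambda=\lambda_l$, $K=I_l\cap K_0$, $B=I_l\setminus K_0$ and $g=|K|$. Then $g\ge k-21b\ge0.99k$. A vector with a set as subscript has its coordinates outside that set replaced by zero.

The entries of $A$ sum to zero, so
\[
|\one_K^\top A\one_K|=|\one_B^\top A\one+\one_K^\top A\one_B|\le2\lambda\sqrt{3bk}\le\lambda g/4 .
\]
Also $A[K]=(G[K]-\theta\one\one^\top)+(\theta-\theta_l)\one\one^\top$, where the first term has norm at most $t$. Summing the entries of this identity gives the first inequality below, and taking norms gives the second:
\begin{equation}\label{eq:center}
g|\theta_l-\theta|\le t+\lambda/4,\qquad\op{A[K]}\le2t+\lambda/4 .
\end{equation}

Suppose that $\lambda>8t$, so that $\op{A[K]}<\lambda/2$. Using $Ay=\lambda x$ and $A^\top x=\lambda y$,
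\begin{align*}
\lambda&=x_K^\top Ay_K+x_B^\top Ay+x^\top Ay_B-x_B^\top Ay_B\\
&<\lambda/2+\lambda\|x_B\|^2+\lambda\|y_B\|^2+\lambda\|x_B\|\|y_B\|\\
&\le\lambda/2+\tfrac32\lambda(\|x_B\|^2+\|y_B\|^2).
\end{align*}
So $\|x_B\|^2+\|y_B\|^2>1/3$, while $\|x\|^2+\|y\|^2=2$. More than a sixth of any weight added at this step therefore goes to $K_0^c$.

After $18b$ removals the total weight is at least $18b$. If every $\lambda_l$ exceeded $8t$, the set $K_0^c$ would carry weight greater than $3b$. This is impossible because no weight exceeds $1$. Hence $\min_l\lambda_l\le8t$, and \eqref{eq:center} gives $|U-\theta|\le3t/g\le4t/k$.
\end{proof}

By Lemmas~\ref{lem:sub} and~\ref{lem:filter}, with probability at least $1-\alpha/8$,
\begin{equation}\label{eq:conctau}
|U-\theta|+\hR\le48c_2\tau .
\end{equation}
Together with \eqref{eq:tau}, this proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:calib}}\label{s:pcalib}

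The idea is that $U$ is within $O(\hR)$ of the average of $G$ over every large rectangle that survives the filter. We write $\bar Z_I$ and $\bar Z_J'$ for the averages over index sets $I$ and $J$.

\begin{lemma}\label{lem:rect}
Let $h:\cH\to\mathbb R$ be even and continuous, with $\PP(\ip{\xi_1,v}\ge h(v))\ge1/4$ for all $v$. Fix $v\in\cH$. With probability at least $1-e^{-18b}$, both of the following hold.
\begin{itemize}
\item[(a)] There is $J\subset[k]$ with $|J|\ge k/11$ such that $w=\bar Z_J'$ satisfies
\[
\ip{w-\Delta,v}\ge h(v),\qquad|\ip{\Delta,w}-U|+h(w)\le11\hR .
\]
\item[(b)] For all but at most $19b$ indices $j$, we have $h(Z_j')\le\sqrt{11k}\,\hR$.
\end{itemize}
\end{lemma}

\begin{proof}
For $w\in\cH$ let
\[
I(w)=\{i:\ip{\xi_i,w}\ge h(w)\},\qquad J_v=\{j:\ip{\xi_j',v}\ge h(v)\}.
\]
By Hoeffding's inequality, for fixed $w$ each of these sets has fewer than $k/10$ elements with probability at most $e^{-2(0.15)^2k}=e^{-135b}$.

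Let $\mathcal K$ be the family of sets $K\subset[k]$ with $|K^c|\le19b$. Then $|\mathcal K|\le(ek/(19b))^{19b}\le e^{116b}$. Let $\mathcal J$ consist of all singletons and all nonempty sets $J_v\cap K$ with $K\in\mathcal K$. The vectors $\bar Z_J'$, $J\in\mathcal J$, are determined by $(Z_j')_j$, which is independent of $(\xi_i)_i$. Conditioning on $(Z_j')_j$ and taking a union bound, we obtain
\[
|J_v|\ge k/10\qquad\text{and}\qquad|I(\pm\bar Z_J')|\ge k/10\quad\text{for all }J\in\mathcal J,
\]
except with probability $(1+2k+2e^{116b})e^{-135b}\le e^{-18b}$. We work on this event.

The set $\widehat K=\widehat I\setminus O$ belongs to $\mathcal K$. By the definition of $\hR$, for all nonempty $I,J\subset\widehat K$,
\begin{equation}\label{eq:rect}
|\ip{\bar Z_I,\bar Z_J'}-U|\le\frac{k\hR}{\sqrt{|I||J|}} .
\end{equation}
Take $J\in\mathcal J$ with $J\subset\widehat K$, and put $w=\bar Z_J'$ and $I_\pm=I(\pm w)\cap\widehat K$. Then $|I_\pm|\ge k/10-19b\ge k/11$, and
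\[
\pm\ip{\bar Z_{I_\pm},w}\ge\pm\ip{\Delta,w}+h(w).
\]
Applying \eqref{eq:rect} to $I_+$ and to $I_-$ gives
\[
|\ip{\Delta,w}-U|+h(w)\le\hR\sqrt{11k/|J|}.
\]
The choice $J=J_v\cap\widehat K$, which has at least $k/11$ elements, proves (a). The singletons of $\widehat K$ give (b).
\end{proof}

\subsubsection*{Balanced setting}

Apply Lemma~\ref{lem:rect}(a) with $h=0$. For $v=\Delta$ it gives $\theta\le\ip{\Delta,w}\le U+11\hR$. For $v=-\Delta$ it gives $\theta\ge U-11\hR$. The failure probability is at most $2e^{-18b}\le\alpha/4$.\qed

\subsubsection*{Bounded setting}

We use two classical results on sums of independent centered variables, not necessarily identically distributed.

\emph{Berry--Esseen inequality} (see Shevtsova, 2010, for the constant). If real variables $\omega_l$ have total variance $\varsigma^2>0$, the distribution function of $\sum_l\omega_l/\varsigma$ is uniformly within $\varsigma^{-3}\sum_l\E|\omega_l|^3$ of the standard normal one.

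\emph{Talagrand's inequality} (a consequence of Klein and Rio, 2005, Theorem~1.1). Let $\Omega=\sup_f\sum_lf(\omega_l)$, over a countable class of functions with $\E f(\omega_l)=0$, $|f(\omega_l)|\le\beta$ and $\sum_l\E f(\omega_l)^2\le\varsigma^2$. Then $\Omega\le2\E\Omega+\varsigma\sqrt{2x}+4\beta x$ with probability at least $1-e^{-x}$.

\medskip
Write $\xi_1=\sum_l\zeta_l$, where the $\zeta_l$ are the centered, rescaled observations of the two blocks. They are independent, and $\|\zeta_l\|\le\ell:=2L/(n'\wedge m')\lesssim\gamma$. Let $\eps=10^{-5}$. We will show that, with probability at least $1-2e^{-18b}\ge1-\alpha/8$,
\begin{equation}\label{eq:goal}
\tau\le55\hR+\eps^{-4}(\ell\|\Delta\|+\ell^2).
\end{equation}
Combined with \eqref{eq:conctau}, this proves (ii). We may assume that $\ell\|\Delta\|+\ell^2<\eps^4\tau$, since otherwise \eqref{eq:goal} is trivial.

Define the seminorm $s(v)=(\sum_l\E\ip{\zeta_l,v}^4)^{1/4}$. From $s(v)^4\le\ell^2\|v\|^2\sigma(v)^2$ we get
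\begin{equation}\label{eq:s}
s(\Delta)\le\eps\tau,\qquad s(v)\le\eps\sqrt\tau\,\|v\|\quad(v\in\cH).
\end{equation}

\emph{Step 1: Lemma~\ref{lem:rect} applies to $h=\sigma/2-8s$.}
Fix $v$. The case $\sigma(v)=0$ is trivial. If $s(v)\le\sigma(v)/5$, then by Cauchy--Schwarz
\[
\sum_l\E|\ip{\zeta_l,v}|^3\le\sigma(v)s(v)^2\le\sigma(v)^3/25 .
\]
The Berry--Esseen inequality then gives $\PP(\ip{\xi_1,v}\ge\sigma(v)/2)\ge0.30-0.04>1/4$. If $s(v)>\sigma(v)/5$, then $h(v)\le-\sigma(v)$, and Cantelli's inequality gives $\PP(\ip{\xi_1,v}\ge h(v))\ge1/2$.

\emph{Step 2: $s$ is small on large averages.}
Fix $J\subset[k]$ and put $W_J=\sum_{j\in J}\xi_j'$. For $\|x\|\le\ell$, both $\sigma(x)^4$ and $s(x)^4$ are at most $\eps^4\tau^2\sigma(x)^2$. Therefore
\[
\E\ip{x,W_J}^4\le3|J|^2\sigma(x)^4+|J|s(x)^4\le4|J|^2\eps^4\tau^2\sigma(x)^2 .
\]
Take $x=\zeta_l$, integrate and sum over $l$. Since $\sum_l\E\sigma(\zeta_l)^2=\tr C^2$,
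\begin{equation}\label{eq:four}
\E s(W_J)^4\le4|J|^2\eps^4\tau^2\tr C^2 .
\end{equation}
As $\tr C^2\le k\tau^2$, it follows that $\E s(W_J)\le\sqrt2\,\eps k\tau$.

By \eqref{eq:s} and separability, $s=\sup_f\ip{f,\cdot}$ over a countable set of vectors of norm at most $\eps\sqrt\tau$. Apply Talagrand's inequality to the individual observations making up $W_J$, with $\varsigma^2=\eps^2k\tau^2$, $\beta=\eps\tau$ and $x=k$. It gives $s(W_J)\le9\eps k\tau$ with probability at least $1-e^{-k}$. A union bound over $J$ and \eqref{eq:s} show that, except with probability $(2/e)^k\le e^{-18b}$,
\begin{equation}\label{eq:savg}
s(\bar Z_J')\le100\eps\tau\qquad\text{for all $J$ with }|J|\ge k/11 .
\end{equation}

\emph{Step 3: the case $\tau=\max(\sigma(\Delta),\op C)$.}
If $\tau=\sigma(\Delta)$, let $e_0=C^{1/2}\Delta/\tau$. Otherwise let $e_0$ be a leading unit eigenvector of $C$ with $\ip{e_0,\Delta}\ge0$. In both cases $v=C^{1/2}e_0$ satisfies $\ip{\Delta,v}+\sigma(v)/2\ge\tau/2$ and $s(v)\le\eps\tau$. The vector $w$ of Lemma~\ref{lem:rect}(a) then obeys
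\[
\sigma(w)\ge\ip{w,v}\ge\ip{\Delta,v}+h(v)\ge\tau/2-8\eps\tau .
\]
With \eqref{eq:savg}, we get $11\hR\ge h(w)\ge\tau/4-804\eps\tau\ge\tau/5$. This proves \eqref{eq:goal}.

\emph{Step 4: the remaining case $F^2:=\tr C^2=k\tau^2$.}
We have $\E\sigma(\xi_j')^2=F^2$. Expanding the fourth power of a Hilbert norm gives
\[
\E\sigma(\xi_j')^4\le3F^4+\sum_l\E\sigma(\zeta_l)^4\le3F^4+\eps^4\tau^2F^2\le4F^4 .
\]
By the Paley--Zygmund inequality, $\PP(\sigma(\xi_j')\ge F/2)\ge9/64$. By \eqref{eq:four} with $|J|=1$ and Markov's inequality, $\PP(s(\xi_j')>4\eps F)\le1/64$. Since $\tau\le F/50$, each $j$ satisfies
\[
h(Z_j')\ge\tfrac12(F/2-\tau)-8(4\eps F+\eps\tau)\ge F/5
\]
with probability at least $1/8$, independently over $j$. By Hoeffding's inequality, this occurs for at least $k/100=30b$ indices, except with probability $e^{-2(0.115)^2k}\le e^{-18b}$. Lemma~\ref{lem:rect}(b) now gives $\sqrt{11k}\,\hR\ge F/5=\sqrt k\,\tau/5$. Hence $\tau\le17\hR$, which proves \eqref{eq:goal}.\qed

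\subsection{Proof of Theorems~\ref{thm:main}, \ref{thm:balanced} and~\ref{thm:bounded}}

\subsubsection*{Upper bounds}

Let $a_0=\sqrt{u\op M}$ and $q=\sqrt{u\tr M^2}$. The right-hand side of \eqref{eq:conc} is at most $c_0(a_0\|\Delta\|+a_0^2+q)$. For the three theorems we use the test \eqref{eq:test} with, respectively,
\[
Q=c_0(a_0\eta+a_0^2+q),\qquad Q=11\hR,\qquad Q=c_1(\hR+\gamma\eta+\gamma^2).
\]
Under the null, $U\le\theta+Q$ with probability at least $1-\alpha/4$, by Propositions~\ref{prop:conc}, \ref{prop:calib}(i) and~\ref{prop:calib}(ii) respectively. If $\|\Delta\|>\eta$, then \eqref{eq:conc} implies \eqref{eq:power} with a numerical $c$, where $a=a_0$ in the first two cases and $a=a_0+\gamma$ in the third. Lemma~\ref{lem:general} concludes.

\subsubsection*{Lower bound in Theorem~\ref{thm:main}}

It suffices to treat the Gaussian and bounded settings. We use the second moment method with a random sign prior, as in Baraud (2002) and Blanchard and Fermanian (2021), keeping track of $\alpha$.

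Suppose a test $T$ has both errors at most $\alpha$ at separation $\delta$. Let $\Lambda$ be the density of a mixture of alternatives with respect to a null distribution. Cauchy--Schwarz under that null distribution gives $(1-\alpha)^2\le(\E\Lambda T)^2\le\alpha\E\Lambda^2$. Since $e^{u/2}\ge2$,
\begin{equation}\label{eq:chi}
\E\Lambda^2\ge\tfrac9{16}e^u>e^{u/2}.
\end{equation}

For $|a|\le1$, let $P_a=\mathcal N(a,1)$ in the Gaussian setting. In the bounded setting, let
\[
P_a(\{\pm2\})=(1\pm a)^2/8,\qquad P_a(\{0\})=(3-a^2)/4 .
\]
Both laws have mean $a$ and variance $1$. The quantity
\[
H(a,a')=\int\frac{dP_a}{dP_0}\frac{dP_{a'}}{dP_0}\,dP_0
\]
equals $e^{aa'}$ in the first case and $1+aa'+(aa')^2/3$ in the second. In both cases $H(a,a)\le e^{a^2}$ and $0\le H(a,\pm a)\le e^{\pm a^2+a^4/3}$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_j$. For a finitely supported sequence $(a_j)$ put
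\begin{equation}\label{eq:X}
X=\eta e_1+\sum_j\sqrt{\lambda_j}\,\omega_je_j,\qquad\omega_j\sim P_{a_j}\text{ independent}.
\end{equation}
This vector has covariance $\Sigma$. In the bounded setting, $\|X\|\le\eta+2\sqrt{\tr\Sigma}\le L/2$. Build in the same way a centered $Y$ with covariance $S$, and keep its law fixed. The null distribution is given by $a_j\equiv0$. In both constructions below, $|a_j|\le1$ because $n\ge u\ge1$.

First take $a_1=\sqrt{u/(2n)}$ and all other $a_j=0$. Then $\E\Lambda^2=H(a_1,a_1)^n\le e^{u/2}$. By \eqref{eq:chi}, this distribution cannot satisfy $(H_1(\eta,\delta))$. Thus $\delta\ge\sqrt{u\lambda_1/(2n)}$.

Next fix an integer $d$ with $F_d^2:=\sum_{j=2}^d\lambda_j^2>0$, if one exists. For $2\le j\le d$, give the $a_j$ independent uniform signs and sizes defined by $na_j^2=\sqrt{u/2}\,\lambda_j/F_d$. Set the other $a_j$ to zero. Then
\begin{align*}
\E\Lambda^2&=\prod_j\frac{H(a_j,a_j)^n+H(a_j,-a_j)^n}2\le\prod_je^{na_j^4/3}\cosh(na_j^2)\\
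&\le\exp\Big(n^2\sum_ja_j^4\Big)=e^{u/2}.
\end{align*}
Every component of the mixture has $\|\Delta\|^2=\eta^2+x_d$, where $x_d=\sqrt{u/2}\,F_d/n$. So \eqref{eq:chi} forces
\[
\delta\ge\sqrt{\eta^2+x_d}-\eta\ge\psi(x_d)/3 .
\]

The function $\psi$ is continuous and nondecreasing. It is subadditive because $\psi(x)/x$ is nonincreasing. Moreover $\sqrt{\tr\Sigma^2}\le\lambda_1+\sup_dF_d$ and $\psi(\sqrt u\,\lambda_1/n)\le\sqrt{u\lambda_1/n}$. The two bounds on $\delta$ therefore give $\delta\gtrsim\rho(\Sigma/n)$. Exchanging the samples gives $\delta\gtrsim\rho(S/m)$. Finally, $\rho(M)\le\rho(\Sigma/n)+\rho(S/m)$ by subadditivity.\qed

\subsubsection*{Lower bound in Theorem~\ref{thm:bounded}}

The bound $\delta\gtrsim\rho$ has just been proved. By symmetry assume $N=n$, and let $t=Lu/(4n)\le L/4$. Let $P$ be the law of $X+te_1$, where $X$ is the bounded vector \eqref{eq:X} with $a_j\equiv0$. It is bounded by $L$, with covariance $\Sigma$ and mean $(\eta+t)e_1$. Keep the same centered $Y$.

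Put $p=t/(L+\eta+t)$, so that $p\le u/(4n)\le1/4$. Let $P'$ be the mixture of $P$, with weight $1-p$, and the point mass at $-Le_1$, with weight $p$. It is bounded by $L$ and has mean $\eta e_1$, so it is a null distribution. Since $P'\ge(1-p)P$,
\[
\PP_P(T=1)\le(1-p)^{-n}\alpha\le e^{2pn}\alpha\le\sqrt\alpha\le1/2 .
\]
The test accepts under $P$ with probability greater than $\alpha$. Hence $\delta\ge t$.\qed

\subsection{Additional proofs}\label{s:add}

\paragraph{Proof of Lemma~\ref{lem:trim}.}
We use the barrier method of Batson, Spielman and Srivastava (2012). It was applied to random vectors by Srivastava and Vershynin (2013), and a dimension-free version appears in Cohen, Nelson and Woodruff (2016).

The case $\Gamma=0$ is trivial, so assume $\Gamma\ne0$. Let $t_i=c_2(\tr\Gamma+i\op\Gamma)$. We examine the vectors in order and accept or reject each one. Let $A_i$ be the sum of $V_j\otimes V_j$ over the accepted $j\le i$. We maintain
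\begin{equation}\label{eq:inv}
\op{A_i}<t_i,\qquad\tr\big(\Gamma(t_i-A_i)^{-1}\big)\le1/c_2,
\end{equation}
which holds for $i=0$.

At step $i$, put $B_0=(t_{i-1}-A_{i-1})^{-1}$ and $B=(t_i-A_{i-1})^{-1}$. These operators commute and $B\preceq B_0$, so
\[
D:=\tr(\Gamma B_0)-\tr(\Gamma B)=c_2\op\Gamma\tr(\Gamma B_0B)\ge c_2\op\Gamma\tr(\Gamma B^2)>0 .
\]
Accept $i$ if
\begin{equation}\label{eq:accept}
\ip{V_i,BV_i}+\frac{\ip{V_i,B\Gamma BV_i}}D+\frac{\|V_i\|^2}{c_2\tr\Gamma}<1 .
\end{equation}
A rejection clearly preserves \eqref{eq:inv}. After an acceptance we have $\ip{V_i,BV_i}<1$, so $t_i-A_i=B^{-1}-V_i\otimes V_i$ is positive and invertible. By the Sherman--Morrison formula and \eqref{eq:accept},
\[
\tr\big(\Gamma(t_i-A_i)^{-1}\big)=\tr(\Gamma B)+\frac{\ip{V_i,B\Gamma BV_i}}{1-\ip{V_i,BV_i}}\le\tr(\Gamma B)+D=\tr(\Gamma B_0).
\]
So \eqref{eq:inv} is preserved again. The set $I$ of accepted indices thus satisfies both bounds of the lemma.

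It remains to count the rejections. Given the past, each of the three terms in \eqref{eq:accept} has expectation at most $1/c_2$. For the second term, this follows from $\tr(\Gamma B\Gamma B)\le\op\Gamma\tr(\Gamma B^2)$. By Markov's inequality, each index is rejected with conditional probability at most $3/c_2$. The probability of $b$ or more rejections is therefore at most
\[
\binom kb(3/c_2)^b\le(9000e/c_2)^b\le e^{-3b}.
\]
This completes the proof.\qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.
\item Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8.
\item Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41.
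\item Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. \emph{Electron. J. Stat.} 12.
\item Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.
\item Canonne, C., Hopkins, S., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.
\item Cohen, M., Nelson, J. and Woodruff, D. (2016). Optimal approximate matrix product in terms of stable rank. \emph{ICALP}.
\item Depersin, J. and Lecu\'e, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Ann. Statist.} 50.
\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44.
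\item Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. \emph{FOCS}.
\item Diakonikolas, I., Kane, D. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}.
\item Diakonikolas, I., Kane, D. and Pensia, A. (2023). Gaussian mean testing made simple. \emph{SOSA}.
\item Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13.
\item Hammouda, I., Minsker, S. and Ndaoud, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.
\item Joly, E. and Lugosi, G. (2016). Robust estimation of U-statistics. \emph{Stochastic Process. Appl.} 126.
\item Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
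\item Kim, I. (2026). High-confidence minimax testing with prescribed errors. arXiv:2606.31593.
\item Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30.
\item Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33.
\item Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electron. J. Stat.} 6.
\item Li, M., Chen, Y., Wang, T. and Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.
\item Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47.
\item Shevtsova, I. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. \emph{Dokl. Math.} 82.
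\item Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41.
\item Tang, E. Y. N., Chen, Y., Li, M. and Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.
\end{list}

\end{document}
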